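# Natural Policy Gradient under Transfer Error: Fast Rates and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural policy gradient with a linear critic can compete with an arbitrary policy, provided the critic is accurate on the states which that one policy visits. Agarwal, Kakade, Lee and Mahajan proved this at rate $O(1/\sqrt T)$ after $T$ regressions, up to an error floor. The faster rates known to us require further assumptions or a larger floor. We determine the optimal rate under the original assumptions and with the original floor.

An implicit form of $Q$-NPG achieves $\widetilde O(1/T)$ with log-linear policies. A second update, which adds a quadratic term to the logits, achieves $O(\log|\mathcal A|/((1-\gamma)^2T))$. Conversely, for $T\ge 1/(1-\gamma)$, every method that uses stationary, feature-based policies and $T$ regressions can be forced to lose $\Omega(1/((1-\gamma)^2T))$. This holds with zero transfer error, a constant condition number and arbitrarily small excess risk. In particular, these assumptions do not permit dimension-free linear convergence.

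## 1 Introduction

With function approximation, the critic of a policy optimization method is usually inaccurate on part of the state space. The natural policy gradient (NPG) of Kakade (2001) tolerates this well. Agarwal et al. (2021) showed that its variant $Q$-NPG needs accuracy under only one distribution, that of the policy we wish to compete with.

Write $H=1/(1-\gamma)$. For features of norm at most $B$ and critic weights of norm at most $W$, their main theorem on function approximation (Theorem 6.1; Theorem 20 in the journal version) states that

$$
\mathbb E\Big[\min_{t<T}\big\{V^{\pi^\star}(\rho)-V^{(t)}(\rho)\big\}\Big]\le BWH\sqrt{\frac{2\log|\mathcal A|}{T}}+\mathsf F, \tag{1}
$$

where the error floor is

$$
\mathsf F:=\sqrt{4|\mathcal A|H^3\kappa\,\epsilon_{\rm stat}}+H\sqrt{4|\mathcal A|\,\epsilon_{\rm bias}} .
$$

Here $\pi^\star$ is an arbitrary comparator, $\epsilon_{\rm stat}$ is the excess risk of the regressions, $\epsilon_{\rm bias}$ is their transfer error, and $\kappa$ is a relative condition number.

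In the tabular case the same paper obtains the rate $H^2/T$. That proof uses monotone improvement of the values, which fails when the critic can be wrong away from the comparator. The authors suggested that a faster rate in (1) may need stronger control of the approximation errors. We show that it does not, and we identify the best rate available.

### 1.1 Our Contributions

All our results use the assumptions behind (1), and all our upper bounds keep the floor $\mathsf F$, including its constants.

| Algorithm | Comparator | Policies | Floor | Regressions |
|---|---|---|---|---|
| $Q$-NPG (Agarwal et al., 2021) | arbitrary | log-linear | $\mathsf F$ | $O(H^4/\epsilon^2)$ |
| $Q$-NPG (Yuan et al., 2023) | arbitrary | log-linear | $(1+\vartheta\sqrt{C_\rho})\mathsf F$ | $O(\vartheta\log(H/\epsilon))$ |
| $Q$-NPG (Thm 4.1) | optimal | log-linear | $\mathsf F$ | $O(H^3/\epsilon)$ |
| Implicit $Q$-NPG (Thm 5.1) | arbitrary | log-linear | $\mathsf F$ | $\widetilde O(H^{5/2}/\epsilon)$ |
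| Squared-loss $Q$-NPG (Thm 5.2) | arbitrary | feature-based | $\mathsf F$ | $O(H^2/\epsilon)$ |
| Any algorithm (Thm 5.3) | arbitrary | feature-based | any multiple of $\mathsf F$ | $\Omega(H^2/\epsilon)$ |

**Table 1.** Regressions needed to come within $\epsilon$ of the floor, for two actions, $BW=\Theta(H)$ in the log-linear upper bounds, and small $\epsilon/H$. The last two rows place no restriction on $BW$. The coefficients $\vartheta$ and $C_\rho$ (Section 2) may be infinite under the assumptions of (1).

**Upper bounds.** Each of the two main algorithms replaces monotone improvement by a different property. For the implicit method, we prove that the on-policy least squares solution is Lipschitz in the policy parameter when both are measured in the on-policy norm. The constant involves no eigenvalue of any covariance matrix. For the squared-loss method, we show that the root mean square of the costs-to-go across iterations satisfies a Bellman inequality.

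**Lower bound.** We construct an MDP with state aggregation in which each regression reveals one more level of a chain. The transfer error is zero for every feature-based policy, but the suboptimality depends only on the last level.

## 2 Related Work

Tabular NPG converges linearly with suitable increasing stepsizes (Xiao, 2022; Johnson et al., 2023). The closest extensions to log-linear policies are the following two.

Yuan et al. (2023) prove linear and $O(1/T)$ rates with a transfer error. They also assume that $\vartheta=H\|d^{\pi^\star}_\rho/\rho\|_\infty$ is finite, and that the density of each iterate's visitation measure relative to $d^{\pi^\star}_\rho$ has second moment at most $C_\rho$. Both quantities multiply the floor. Alfano and Rebeschini (2022) assume that the critic also transfers to the visitation measure of the next iterate, and their floor is multiplied by $\vartheta$. Theorem 5.3 shows that some additional assumption is necessary for such linear rates.

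Nanda and Chen (2026) obtain distribution-free geometric bounds from the $\ell_\infty$ contraction of Bellman operators. Such bounds concern every state, whereas we assume no accuracy outside the comparator's support. Barua and Khodadadian (2026) prove an $O(H^2/T)$ rate for finite-horizon linear MDPs with exact projections. Other analyses rest on Fisher non-degeneracy (Liu et al., 2020; see Naskar et al., 2026, for its limitations) or on gradient dominance (Sherman et al., 2025).

In approximate dynamic programming, Scherrer (2014) compares methods that need coverage of an optimal policy only. There, Conservative Policy Iteration takes $O(1/\epsilon^2)$ iterations, and Policy Search by Dynamic Programming takes logarithmically many. The latter uses non-stationary policies, so it lies outside our lower bound.

Our proofs borrow several ideas:

- Running an experts algorithm at each state is due to Even-Dar et al. (2009).
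- Converting a variance bound into a small-loss bound follows Cesa-Bianchi et al. (2007).
- Computing an implicit mirror step by a contracting iteration is due to Nemirovski (2004). Piliouras et al. (2022) use it for multiplicative weights in games.
- Constant regret for exp-concave losses is classical (Kivinen and Warmuth, 1999). Quadratic corrections to exponential weights appear in Steinhardt and Liang (2014).
- Revealing one coordinate per query is the standard device of oracle lower bounds (see Carmon et al., 2020).

## 3 Setting

We consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma,\rho)$ with $|\mathcal A|\ge2$, rewards in $[0,1]$ and $\gamma\in(0,1)$. All policies are stationary. The functions $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ have their usual meaning, and $V^\pi(\rho)=\mathbb E_{s\sim\rho}V^\pi(s)$.

Let $d^\pi_\rho(s)=(1-\gamma)\sum_h\gamma^h\Pr^\pi(s_h=s)$ with $s_0\sim\rho$. For a state-action distribution $\nu$, let $d^\pi_\nu(s,a)$ be the analogous measure with $(s_0,a_0)\sim\nu$. The performance difference lemma (Kakade and Langford, 2002) states that

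$$
V^{\pi^\star}(\rho)-V^\pi(\rho)=H\,\mathbb E_{s\sim d^{\pi^\star}_\rho}\mathbb E_{a\sim\pi^\star(\cdot|s)}A^\pi(s,a). \tag{2}
$$

**Policy parameterizations.** Features $\phi_{s,a}\in\mathbb R^d$ satisfy $\|\phi_{s,a}\|_2\le B$. A *log-linear* policy has the form $\pi_\theta(a|s)\propto\exp(\theta\cdot\phi_{s,a})$. A policy is *feature-based* if it depends on $s$ only through $(\phi_{s,a})_{a\in\mathcal A}$.

**Regressions.** For a state-action distribution $\mu$, define

$$
L(w;\pi,\mu)=\mathbb E_{\mu}\big(Q^\pi(s,a)-w\cdot\phi_{s,a}\big)^2,\qquad \|w\|_\mu^2=\mathbb E_\mu(w\cdot\phi_{s,a})^2 .
$$

At call $t$, an algorithm submits a policy $\pi^{(t)}$ and receives a possibly random vector $w^{(t)}$ with $\|w^{(t)}\|_2\le W$. Put $d^{(t)}=d_\nu^{\pi^{(t)}}$, and let $w^{(t)}_\star$ minimize $L(\cdot\,;\pi^{(t)},d^{(t)})$ over $\|w\|_2\le W$. Fix a comparator $\pi^\star$, and put $d^\star(s,a)=d^{\pi^\star}_\rho(s)/|\mathcal A|$.

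**Assumption 3.1** (Assumptions 6.1 and 6.2 of Agarwal et al., 2021). For every call $t$:

1. (Excess risk) $\mathbb E\big[L(w^{(t)};\pi^{(t)},d^{(t)})-L(w_\star^{(t)};\pi^{(t)},d^{(t)})\big]\le\epsilon_{\rm stat}$.
2. (Transfer error) $\mathbb E\,L(w_\star^{(t)};\pi^{(t)},d^\star)\le\epsilon_{\rm bias}$.
3. (Conditioning) $\|w\|_{d^\star}^2\le\kappa\|w\|_\nu^2$ for all $w$.

**Notation.** We write $V^{(t)},Q^{(t)},A^{(t)}$ for the functions of $\pi^{(t)}$, and $e_t(s,a)=w^{(t)}\cdot\phi_{s,a}-Q^{(t)}(s,a)$ for the critic error. Let

$$
\delta=\sqrt{\epsilon_{\rm bias}}+\sqrt{H\kappa\,\epsilon_{\rm stat}},\qquad\text{so that}\qquad \mathsf F=2H\sqrt{|\mathcal A|}\,\delta .
$$

For $f:\mathcal A\to\mathbb R$, let $\operatorname{sp}f=\max f-\min f$. Then $(\operatorname{sp}f)^2\le2\sum_af(a)^2$, and the standard deviation of $f$ under any distribution is at most $\frac12\operatorname{sp}f$.

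The next lemma collects estimates from the proof of (1).

**Lemma 3.1** (Critic error). Under Assumption 3.1, for all $t$ and $w$,

$$
\mathbb E\|w^{(t)}-w_\star^{(t)}\|^2_{d^{(t)}}\le\epsilon_{\rm stat},\qquad
\|w\|_{d^\star}\le\sqrt{H\kappa}\,\|w\|_{d^{(t)}},\qquad
\mathbb E\,\mathbb E_{s\sim d^{\pi^\star}_\rho}\sum_ae_t(s,a)^2\le|\mathcal A|\delta^2 .
$$

*Proof.* Expand the quadratic $L$ around $w_\star^{(t)}$. The linear term is nonnegative by first-order optimality, which gives the first bound. The second follows from $d^{(t)}\ge(1-\gamma)\nu$. For the third, write $e_t=(w_\star^{(t)}\cdot\phi-Q^{(t)})+(w^{(t)}-w_\star^{(t)})\cdot\phi$ and apply Minkowski's inequality. ∎

## 4 Warmup: Competing with an Optimal Policy

When the comparator is optimal, only the stepsize of $Q$-NPG needs to change. No advantage can then exceed the current suboptimality, so the variance term in the regret is bounded by the quantity we want to control.

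**Theorem 4.1** (Fast rate for $Q$-NPG). Let $\pi^\star$ be optimal at every state. Submit $\pi^{(t)}=\pi_{\theta^{(t)}}$, where $\theta^{(0)}=0$, $\theta^{(t+1)}=\theta^{(t)}+\eta w^{(t)}$ and $\eta=1/(10BWH)$. Under Assumption 3.1,

$$
\mathbb E\Big[\frac1T\sum_{t<T}\big(V^{\pi^\star}(\rho)-V^{(t)}(\rho)\big)\Big]\le\frac{13\,BWH^2\log|\mathcal A|}{T}+\mathsf F .
$$

*Proof.* Put $\lambda=2\eta BW=1/(5H)$. Fix $s$, let $\widehat Q_t(a)=w^{(t)}\cdot\phi_{s,a}$, and let $\widehat V_t$ be its mean under $\pi^{(t)}(\cdot|s)$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives

$$
\log\frac{\pi^{(t+1)}(a|s)}{\pi^{(t)}(a|s)}\ge\eta\big(\widehat Q_t(a)-\widehat V_t\big)-\eta^2\operatorname{Var}_{\pi^{(t)}}(\widehat Q_t). \tag{3}
$$

A variable $X\in[l,u]$ with mean $\bar X$ satisfies

$$
(X-\bar X)^2\le(u-\bar X)(X-\bar X)_++(\bar X-l)(\bar X-X)_+ ,
$$

and hence $\operatorname{Var}X\le(u-l)\,\mathbb E(X-\bar X)_+$. Optimality gives $A^{(t)}(s,a)_+\le V^{\pi^\star}(s)-V^{(t)}(s)$. The positive part of the centered error has mean at most $\frac14\operatorname{sp}e_t(s,\cdot)$. Therefore

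$$
\eta\operatorname{Var}_{\pi^{(t)}}(\widehat Q_t)\le\lambda\Big(V^{\pi^\star}(s)-V^{(t)}(s)+\tfrac14\operatorname{sp}e_t(s,\cdot)\Big).
$$

Let $G=\frac1T\sum_t(V^{\pi^\star}-V^{(t)})$ and $z(s)=\frac1T\sum_t\operatorname{sp}e_t(s,\cdot)$. The left sides of (3) sum to at most $\log|\mathcal A|$, so

$$
\frac1T\sum_tA^{(t)}(s,a)\le\frac{\log|\mathcal A|}{\eta T}+\lambda G(s)+\Big(1+\frac\lambda4\Big)z(s).
$$

Averaging over $a\sim\pi^\star(\cdot|s)$ turns the left side into $(G-\gamma P_\star G)(s)$, where $P_\star$ is the state transition matrix of $\pi^\star$. Since $\gamma<1-\lambda$, we may iterate to obtain

$$
G\le\frac1{1-\lambda}\sum_{h\ge0}\Big(\frac{\gamma}{1-\lambda}\Big)^hP_\star^h\Big(\frac{\log|\mathcal A|}{\eta T}+1.05\,z\Big).
$$

The constant term contributes $\frac{5H}4\cdot\frac{\log|\mathcal A|}{\eta T}=12.5\,BWH^2\log|\mathcal A|/T$. For the other term, Cauchy–Schwarz and $(1-\lambda)^2-\gamma\ge3/(5H)$ give

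$$
\frac1{1-\lambda}\sum_h\Big(\frac{\gamma}{1-\lambda}\Big)^h\rho P_\star^hz
\le\sqrt{\frac{\sum_h\gamma^h\rho P_\star^hz^2}{(1-\lambda)^2-\gamma}}
\le H\sqrt{\tfrac53\,\mathbb E_{d^{\pi^\star}_\rho}z^2}.
$$

By Lemma 3.1, its contribution has expectation at most $1.05\sqrt{10/3}\,H\sqrt{|\mathcal A|}\,\delta\le\mathsf F$. ∎

## 5 Arbitrary Comparators

An arbitrary comparator may be beaten at some states and iterations, so the variance bound above no longer applies. We give two modified updates, then the lower bound, and then the analysis.

### 5.1 Implicit $Q$-NPG: Performance Bounds for Log-Linear Policies

The implicit step moves along the critic of the policy at which the step ends. We approximate it by repeated regression.

**Algorithm 1** (Implicit $Q$-NPG). Set $\theta_0=0$. For $n=0,\dots,N-1$:

1. Set $u_0=0$.
2. For $k=0,\dots,m-1$, submit $\pi_{\theta_n+\eta u_k}$ and call the answer $u_{k+1}$.
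3. Let $\tilde\pi_n$ be the last policy submitted, and set $\theta_{n+1}=\theta_n+\eta u_m$.

**Theorem 5.1** (Fast agnostic learning with log-linear policies). Run Algorithm 1 with

$$
\eta=\frac1{14(BW+H)\sqrt H},\qquad m=\Big\lceil\log_2\big(2+N\sqrt{|\mathcal A|\kappa}\big)\Big\rceil,
$$

so that it makes $T=Nm$ calls. For any comparator satisfying Assumption 3.1,

$$
\mathbb E\Big[\frac1N\sum_{n<N}\big(V^{\pi^\star}(\rho)-V^{\tilde\pi_n}(\rho)\big)\Big]\le\frac{15\,m\,(BW+H)H^{3/2}\log|\mathcal A|}{T}+\mathsf F .
$$

The policy class, regression problem, assumptions and floor are those of (1). The average on the left bounds the minimum in (1). It is also the expected suboptimality of a uniformly drawn $\tilde\pi_n$.

### 5.2 Squared-Loss $Q$-NPG: The Optimal Rate

Suppose the critics $\widehat Q^{(t)}$ take values in $[c-2D,\,c-D]$, where $c\ge H$ and $D>0$. Starting from the uniform policy, update

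$$
\pi^{(t+1)}(a|s)\propto\pi^{(t)}(a|s)\exp\Big(-\frac{(c-\widehat Q^{(t)}(s,a))^2}{8D^2}\Big). \tag{4}
$$

This makes one call per iteration, and its parameters do not depend on $T$.

**Theorem 5.2** (Agnostic learning at the optimal rate). Let $\widehat Q^{(t)}(s,a)$ be $w^{(t)}\cdot\phi_{s,a}$ clipped to $[0,H]$, and run (4) with $c=2H$ and $D=H$. For any comparator satisfying Assumption 3.1 and every $T\ge1$,

$$
\mathbb E\Big[\frac1T\sum_{t<T}\big(V^{\pi^\star}(\rho)-V^{(t)}(\rho)\big)\Big]\le\frac{4\log|\mathcal A|}{(1-\gamma)^2\,T}+\mathsf F .
$$

Without clipping, take $R=\max\{BW,H/3\}$, $c=3R$ and $D=2R$. The bound then holds with first term $8RH\log|\mathcal A|/T$.

**Remark 5.1** (Representation). The clipped version stores the past weight vectors. The unclipped version needs only $d+d^2$ numbers. Its policy is $\pi(a|s)\propto\exp(\theta\cdot\phi_{s,a}-\phi_{s,a}^\top M\phi_{s,a})$, with updates

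$$
\theta\leftarrow\theta+\frac{3w}{16R},\qquad M\leftarrow M+\frac{ww^\top}{32R^2}.
$$

These policies are feature-based but in general not log-linear. As in (1), Assumption 3.1 refers to the policies that the algorithm submits.

### 5.3 A Lower Bound: Linear Convergence Is Impossible

Consider a possibly randomized algorithm that knows $\mathcal S,\mathcal A,\gamma,\phi,W,\rho,\nu$ and learns about the MDP only from the vectors $w^{(t)}$. It submits feature-based policies $\pi^{(0)},\dots,\pi^{(T-1)}$ and outputs a feature-based policy $\pi^{(T)}$. All the algorithms above have this form.

**Theorem 5.3** (Lower bound). Let $\gamma\ge1/2$, $T\ge1$ and $\zeta>0$. For every such algorithm there are an MDP with two actions, features, a distribution $\nu$, a comparator and a regression oracle such that Assumption 3.1 holds with

$$
\epsilon_{\rm bias}=0,\qquad\epsilon_{\rm stat}\le\zeta,\qquad\kappa\le3,
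$$

and

$$
\mathbb E\Big[\min_{t\le T}\big\{V^{\pi^\star}(\rho)-V^{(t)}(\rho)\big\}\Big]\ge2^{-20}\,\frac{H^2}{H+T}.
$$

Moreover, $\|d^{\pi^\star}_\rho/\rho\|_\infty\le2$, $B=1$, and $d$ and $W$ are polynomially bounded in $H$, $T$ and $1/\zeta$.

The proof is in Appendix A. We have not optimized the constant.

**Remark 5.2** (Comparison with the upper bound). In this example $\mathsf F\le\sqrt{24H^3\zeta}$, which can be made negligible. For two actions, the best optimization error that is uniform over $d$ and $W$ is therefore $\Theta(\min\{H,H^2/T\})$, and Theorem 5.2 attains it. The conclusion is unchanged if the floor may be multiplied by any function of $H$, $T$, $\kappa$ and an upper bound on $\|d^{\pi^\star}_\rho/\rho\|_\infty$.

### 5.4 Analysis

#### 5.4.1 Stability of the On-Policy Regression

Changing the policy changes both the regression target and the fitting distribution. We control the two together through the law of a randomly stopped trajectory.

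**Lemma 5.1** (Stability). Let $B\|v\|_2\le1$, $\pi=\pi_\theta$ and $\pi'=\pi_{\theta+v}$. Put $\mu=d_\nu^\pi$ and $\mu'=d_\nu^{\pi'}$. Let $w_\star$ and $w'_\star$ minimize $L(\cdot\,;\pi,\mu)$ and $L(\cdot\,;\pi',\mu')$ over $\|w\|_2\le W$. With $\tau=\sqrt{3H}\,\|v\|_\mu$,

1. $\|x\|_{\mu'}\le\|x\|_\mu+B\|x\|_2\,\tau$ for all $x\in\mathbb R^d$;
2. $\|w_\star-w'_\star\|_{\mu'}\le2(BW+\sqrt2H)\,\tau$.

*Proof.* Let $\beta=\gamma^{3/2}$. Draw independent integers $h,h'\ge0$ with $\Pr(h=k)=(1-\gamma)\gamma^k$ and $\Pr(h'=k)=(1-\beta)\beta^k$. Start from $(s_0,a_0)\sim\nu$ and run the policy until time $h+h'$. Let $p$ and $p'$ be the joint laws of $h$, $h'$ and this trajectory under $\pi$ and $\pi'$. The pair $(s_h,a_h)$ has law $\mu$ under $p$ and law $\mu'$ under $p'$.

We have

$$
\Pr(h+h'\ge k)\le\gamma^k\,\mathbb E\gamma^{-h'}=\gamma^k\frac{1-\gamma^{3/2}}{1-\gamma^{1/2}}\le3\gamma^k .
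$$

Since $|v\cdot\phi_{s,a}|\le1$,

$$
\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big)=\log\mathbb E_{a\sim\pi}e^{v\cdot\phi_{s,a}}-\mathbb E_{a\sim\pi}[v\cdot\phi_{s,a}]\le\mathbb E_{a\sim\pi}(v\cdot\phi_{s,a})^2 .
$$

Squared Hellinger distance is at most relative entropy, so the chain rule gives

$$
\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')\le\sum_{k\ge1}3\gamma^k\,\mathbb E^\pi(v\cdot\phi_{s_k,a_k})^2\le\tau^2. \tag{5}
$$

Part 1 follows by applying the triangle inequality to $(x\cdot\phi_{s_h,a_h})\sqrt{p'}$.

For part 2, set

$$
\bar Y=\frac{(\gamma/\beta)^{h'}}{1-\beta},\qquad Y=\bar Y\,r(s_{h+h'},a_{h+h'}).
$$

Given $(s_h,a_h)$, the mean of $Y$ is $Q^\pi(s_h,a_h)$ under $p$ and $Q^{\pi'}(s_h,a_h)$ under $p'$. Under both laws, $\bar Y$ is independent of $(s_h,a_h)$, and

$$
\mathbb E\bar Y^2=\frac1{(1-\beta)(1-\sqrt\gamma)}\le2H^2 .
$$

Let $f=(w_\star-w'_\star)\cdot\phi_{s_h,a_h}$ and $g=w_\star\cdot\phi_{s_h,a_h}-Y$. The first-order optimality conditions of the two regressions are $\mathbb E_p[gf]\le0$ and $\mathbb E_{p'}[(g-f)f]\ge0$. Hence

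$$
\begin{aligned}
\mathbb E_{p'}f^2\le\mathbb E_{p'}[gf]-\mathbb E_p[gf]
&\le\tau\Big(\sqrt{\mathbb E_p\,g^2f^2}+\sqrt{\mathbb E_{p'}\,g^2f^2}\Big)\\
&\le\tau(BW+\sqrt2H)\Big(\sqrt{\mathbb E_pf^2}+\sqrt{\mathbb E_{p'}f^2}\Big).
\end{aligned}
$$

The second step uses $p'-p=(\sqrt{p'}-\sqrt p)(\sqrt{p'}+\sqrt p)$, Cauchy–Schwarz and (5). The third uses $|g|\le BW+\bar Y$ and independence.

Hellinger distance is symmetric, so exchanging the two regressions gives the same bound on $\mathbb E_pf^2$. The larger of $\sqrt{\mathbb E_pf^2}$ and $\sqrt{\mathbb E_{p'}f^2}$ is thus at most $2\tau(BW+\sqrt2H)$. ∎

#### 5.4.2 A Constant Regret Lemma

The next lemma holds for arbitrary critics, linear or not. For a sequence $x=(x_0,\dots,x_{T-1})$, write $\|x\|_T=(\frac1T\sum_tx_t^2)^{1/2}$.

**Lemma 5.2** (Constant regret). Run (4) with $c\ge H$ and any critics with values in $[c-2D,c-D]$. Let

$$
\mathcal E(s)^2=\frac1T\sum_{t<T}\max_a\big(\widehat Q^{(t)}(s,a)-Q^{(t)}(s,a)\big)^2 .
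$$

Then for every $\pi^\star$ and $\rho$,

$$
\frac1T\sum_{t<T}\big(V^{\pi^\star}(\rho)-V^{(t)}(\rho)\big)\le\frac{4DH\log|\mathcal A|}T+2H\,\mathbb E_{s\sim d_\rho^{\pi^\star}}\mathcal E(s).
$$

*Proof.* Let $\widehat V^{(t)}(s)=\mathbb E_{a\sim\pi^{(t)}(\cdot|s)}\widehat Q^{(t)}(s,a)$. We drop the superscript to denote a whole sequence over $t<T$.

The function $z\mapsto e^{-z^2/(8D^2)}$ is concave on $[0,2D]$. By Jensen's inequality, the normalizer in (4) is at most $\exp(-(c-\widehat V^{(t)}(s))^2/(8D^2))$. Multiplying the updates and using $\pi^{(T)}(a|s)\le1$ gives, for all $s$ and $a$,

$$
\|c-\widehat V(s)\|_T^2\le\|c-\widehat Q(s,a)\|_T^2+\frac{8D^2\log|\mathcal A|}T .
$$

Both norms are at least $D$, so the first exceeds the second by at most $4D\log|\mathcal A|/T$. Replacing estimates by true values changes each norm by at most $\mathcal E(s)$. Thus

$$
\|c-V(s)\|_T\le\|c-Q(s,a)\|_T+b(s),\qquad b(s):=\frac{4D\log|\mathcal A|}T+2\mathcal E(s). \tag{6}
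$$

For every $t$, the Bellman equation reads

$$
c-Q^{(t)}(s,a)=\big[(1-\gamma)c-r(s,a)\big]+\gamma\sum_{s'}P(s'|s,a)\big(c-V^{(t)}(s')\big).
$$

The bracket is nonnegative because $c\ge H$, and it does not depend on $t$. The triangle inequality therefore yields

$$
\|c-Q(s,a)\|_T\le(1-\gamma)c-r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\|c-V(s')\|_T. \tag{7}
$$

Define $U(s)=c-\|c-V(s)\|_T$. Together, (6) and (7) say that

$$
U(s)\ge r(s,a)-b(s)+\gamma\sum_{s'}P(s'|s,a)\,U(s')\qquad\text{for all }s,a .
$$

Averaging over $\pi^\star$ and iterating gives $\mathbb E_\rho U\ge V^{\pi^\star}(\rho)-H\,\mathbb E_{d_\rho^{\pi^\star}}b$. Finally, a root mean square is at least the mean, so $U(s)\le\frac1T\sum_tV^{(t)}(s)$. ∎

#### 5.4.3 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* We first show that the inner loop contracts. Fix an outer round. For inner call $k$, let $\mu_k$ be the fitting distribution and $w_{\star,k}$ the exact minimizer. Put

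$$
\xi_k=\|u_{k+1}-w_{\star,k}\|_{\mu_k},\qquad\Delta_k=\|u_{k+1}-u_k\|_{\mu_k}.
$$

For $k\ge1$, apply Lemma 5.1 to calls $k-1$ and $k$. Here $v=\eta(u_k-u_{k-1})$ satisfies $B\|v\|_2\le2\eta BW\le1$, and $\tau=\sqrt{3H}\,\eta\Delta_{k-1}$. We obtain

$$
\begin{aligned}
\Delta_k&\le\xi_k+\|w_{\star,k}-w_{\star,k-1}\|_{\mu_k}+\|w_{\star,k-1}-u_k\|_{\mu_k}\\
&\le\xi_k+2(BW+\sqrt2H)\tau+\xi_{k-1}+2BW\tau\\
&\le\xi_k+\xi_{k-1}+\tfrac12\Delta_{k-1},
\end{aligned}
$$

because $4(BW+H)\sqrt{3H}\,\eta=4\sqrt3/14<1/2$. Since $\Delta_0\le BW$ and $\mathbb E\xi_k\le\sqrt{\epsilon_{\rm stat}}$,

$$
\mathbb E\Delta_{m-1}\le2^{1-m}BW+4\sqrt{\epsilon_{\rm stat}}. \tag{8}
$$

We now bound the regret of the outer loop. Fix $s$. In round $n$, write $\widehat Q_n(a)=u_m\cdot\phi_{s,a}$ and $f_n(a)=(u_m-u_{m-1})\cdot\phi_{s,a}$. Thus $\widehat Q_n$ is the critic returned for $\tilde\pi_n$.

The function $\Psi(\theta)=\log\sum_ae^{\theta\cdot\phi_{s,a}}$ is convex with gradient $\mathbb E_{a\sim\pi_\theta}\phi_{s,a}$. So for every $a$,

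$$
\eta\sum_n\widehat Q_n(a)\le\Psi(\theta_N)\le\log|\mathcal A|+\eta\sum_n\mathbb E_{\pi_{\theta_{n+1}}}\widehat Q_n .
$$

Move the parameter along the segment from that of $\tilde\pi_n$ to $\theta_{n+1}$. The derivative of the mean of $\widehat Q_n$ is $\eta\operatorname{Cov}(f_n,\widehat Q_n)$, which is at most $\frac12\eta BW\operatorname{sp}f_n$. It follows that

$$
\sum_nA^{\tilde\pi_n}(s,a)\le\frac{\log|\mathcal A|}\eta+\sum_n\Big(\operatorname{sp}\big(\widehat Q_n-Q^{\tilde\pi_n}(s,\cdot)\big)+\frac{\eta BW}2\operatorname{sp}f_n\Big).
$$

By (2) and Lemma 3.1, the left side of the theorem is at most

$$
\frac{H\log|\mathcal A|}{\eta N}+H\sqrt{2|\mathcal A|}\,\delta+\frac{H\eta BW}2\sqrt{2|\mathcal A|H\kappa}\;\max_n\mathbb E\Delta_{m-1}.
$$

We have $\eta BW\sqrt H\le1/14$ and $2^m\ge N\sqrt{|\mathcal A|\kappa}$. By (8), the last term is therefore at most

$$
\frac{\sqrt2\,HBW}{14N}+\frac{\sqrt2}7H\sqrt{|\mathcal A|}\,\delta .
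$$

The terms in $1/N$ sum to at most $15(BW+H)H^{3/2}\log|\mathcal A|/N$. The terms in $\delta$ sum to $\frac{8\sqrt2}7H\sqrt{|\mathcal A|}\,\delta\le\mathsf F$. ∎

*Proof of Theorem 5.2.* Both parameter choices meet the conditions of Lemma 5.2. Clipping does not increase the absolute error, since $Q^{(t)}\in[0,H]$. Jensen's inequality and Lemma 3.1 give $\mathbb E\,\mathbb E_{d_\rho^{\pi^\star}}\mathcal E\le\sqrt{|\mathcal A|}\,\delta$. Substituting this into Lemma 5.2 proves both claims. ∎

## 6 Discussion

Accuracy of the critic under the comparator's distribution is enough for the rate $H^2/T$, and in the worst case it allows nothing faster. A dimension-free linear rate must use more information than Assumption 3.1 provides, or a richer kind of policy.

Several questions remain. For log-linear policies, our upper bound exceeds the lower bound by $(BW+H)/\sqrt H$ and logarithmic factors. The lower bound uses two actions and a comparator that is not optimal. It therefore settles neither the factor $\log|\mathcal A|$ nor the best rate in the setting of Section 4. We have counted regressions, and we make no claim of optimal sample complexity. Finally, Lemma 5.2 permits neural critics, but we have not improved the rate of parameter-space NPG for general smooth policy classes.

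## A Proofs for Section 5.3

We build the MDP with rewards in $[-1,1]$ and rescale at the end. Unspecified rewards are zero. Set

$$
K=T+1,\qquad Z=H+T,\qquad\sigma=2^{-15}H,\qquad n=\big\lceil K^2\max\{4,H^2/\zeta\}\big\rceil .
$$

### A.1 The Construction

**Classes and features.** The actions are $\pm1$. A *class* is a pair $c=(j,i)\in[K]\times[n]$, and $j$ is its *level*. Each class has a hidden correct action $b_c$.

A state of class $c$ has features $\phi_{s,a}=\mathbf e_{c,a}$, a standard basis vector. An absorbing state $\bot$ has its own basis vector as the feature of both actions. All other states are *featureless*, meaning that $\phi_{s,a}=0$. Thus $d=2nK+1$, and we take $W=H\sqrt d$.

A feature-based policy uses a single distribution $\pi(\cdot|c)$ on each class. Its mistake probability at level $j$ is

$$
y_j=\frac1n\sum_{i=1}^n\pi\big(-b_{j,i}\,\big|\,(j,i)\big).
$$

By convention, $y_0=0$ and $y_{K+1}=1/2$.

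**Probes.** A *test of level* $j\in[K]$ draws $i$ uniformly and visits a fresh state of class $(j,i)$. Its outcome is $1$ if the action taken there is incorrect, and $0$ otherwise. Tests of levels $0$ and $K+1$ visit a featureless state and have the constant outcomes $0$ and $1/2$. In every case the mean outcome is $y_j$.

A *probe* runs $\ell\le6$ tests, whose classes are drawn independently of the actions. Its states record the launching state-action pair, the random draws and the actions so far. The state space is therefore finite and can be chosen independently of $b$.

The probe ends in a featureless absorbing state with reward $(1-\gamma)\gamma^{-\ell-1}X$ per step, where the *payoff* $X$ is a function of the record. The launching pair then has $Q$-value $\mathbb EX$. Since $\gamma\ge1/2$, the rewards lie in $[-1,1]$ whenever $|X|\le H/128$.

Let $\Pr(G=k)=(1-\gamma)\gamma^k$ for $k\ge0$. For a class $c$ at level $j$, the *basic probe* of $(c,a)$ draws $J=\min\{j+1+G,K\}$ and tests the levels $j-1,\ j,\ j+1,\ J,\ J+1$. Given $J$, the outcomes $Y_1,\dots,Y_5$ are independent. The payoff is

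$$
X_{c,a}=\sigma\big[\gamma(Y_2Y_3-Y_4Y_5)-\mathbf 1\{a\ne b_c\}(Y_3-Y_1)\big].
$$

It satisfies $|X_{c,a}|\le2\sigma$, and its mean is

$$
q_{c,a}(y)=\sigma\big[\gamma(y_jy_{j+1}-\mathbb E\,y_Jy_{J+1})-\mathbf 1\{a\ne b_c\}(y_{j+1}-y_{j-1})\big]. \tag{9}
$$

**The chain.** Each class $c$ contains one *main state* $s_c$. There, the correct action leads to a uniformly random main state of the next level, or to $\bot$ from level $K$. The incorrect action $a$ launches the basic probe of $(c,a)$.

The distribution $\rho$ puts mass $1/2$ on $\bot$, mass $H/(2Z)$ on level $1$, and mass $1/(2Z)$ on each other level. Within a level it is uniform on the main states.

The comparator plays the correct action at every main state, so $V^{\pi^\star}(\rho)=0$. By induction on the level, $d_\rho^{\pi^\star}$ puts mass $1/(2nZ)$ on each main state and the rest on $\bot$. In particular, $\|d_\rho^{\pi^\star}/\rho\|_\infty\le2$.

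**Lemma A.1** (Values on the chain). For every feature-based $\pi$,

$$
Q^\pi(s_c,a)=q_{c,a}(y),\qquad V^{\pi^\star}(\rho)-V^\pi(\rho)=\frac{H\sigma\,y_K}{4Z}.
$$

*Proof.* Put $p_j=y_jy_{j+1}$, and define $v_j=\sigma(p_{j-1}-\mathbb E\,p_{\min\{j+G,K\}})$ for $1\le j\le K+1$. Then $v_{K+1}=0$. Conditioning on whether $G=0$ gives

$$
v_j-\gamma v_{j+1}=\sigma(p_{j-1}-p_j)=-\sigma y_j(y_{j+1}-y_{j-1}). \tag{10}
$$

We show by backward induction that $v_j$ is the mean of $V^\pi$ over the main states of level $j$, treating $\bot$ as level $K+1$. The correct action has value $\gamma v_{j+1}$, which equals (9). The incorrect action has value (9) by construction. Averaging over the level gives $v_j$, by (10).

The sum now telescopes:

$$
V^\pi(\rho)=\frac{Hv_1+\sum_{j=2}^Kv_j}{2Z}=\frac H{2Z}\sum_{j=1}^K(v_j-\gamma v_{j+1})=\frac{H\sigma(p_0-p_K)}{2Z}=-\frac{H\sigma y_K}{4Z}.\qquad∎
$$

### A.2 The Fitting Distribution

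Test states share features with main states but have different values. We choose $\nu$ so that the on-policy regression nevertheless returns the values of the main states.

Add to each class $c$ a *decoy* state $o_c$, and add a featureless *mirror* state $\bar o_c$. Define

$$
\omega_j=1+H2^{j-K},\qquad\Omega=\sum_{j=1}^K\omega_j\le K+2H\le2Z .
$$

The distribution $\nu$ puts mass $1/3$ on $\bot$. For $c$ at level $j$, it puts mass $\nu_c=\omega_j/(6n\Omega)$ on each of the four pairs $(o_c,\pm1)$ and $(\bar o_c,\pm1)$.

The pair $(o_c,a)$ launches a probe consisting of the five tests of the basic probe and a sixth test at a fresh state of class $c$ itself. If $a'$ is the action taken in the sixth test, the payoff is

$$
\big(1+\alpha_c\mathbf 1\{a'=a\}\big)X_{c,a}.
$$

The pair $(\bar o_c,a)$ launches a copy of this probe with the opposite payoff.

Here $\alpha_c=M_c/\nu_c$, where $M_c$ is the expected discounted number of visits to test states of class $c$, starting from $\nu$. This number depends neither on the policy nor on the payoffs, so the definition is not circular.

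**Lemma A.2** (Exact transfer). All rewards lie in $[-1,1]$, and $\kappa\le3$. For every feature-based $\pi$, the unique minimizer of $L(\cdot\,;\pi,d_\nu^\pi)$ has coordinates $q_{c,a}(y)$, and coordinate $0$ at $\bot$. Its transfer error is zero.

*Proof.* Let $N_{jk}$ be the expected number of tests at level $k$ in a probe launched by a decoy of level $j$. Then $N_{jk}\le6$, and $N_{jk}=0$ for $j>k+1$.

Consider $\sum_jN_{jk}$ for fixed $k\in[K]$. The four tests at deterministic levels contribute at most $4$. The test of $J+1$ contributes at most $1$. The test of $J$ contributes at most $1$ if $k<K$, and at most $1+H$ if $k=K$. Consequently,

$$
\sum_j\omega_jN_{jk}\le6+H\,\mathbf 1\{k=K\}+6H2^{k+2-K}\le25\,\omega_k .
$$

The classes of a level are symmetric, and each has four launching pairs. So for $c$ at level $k$,

$$
\alpha_c\le\frac{4\sum_j\omega_jN_{jk}}{\omega_k}\le100 .
$$

Every payoff is therefore at most $202\sigma\le H/128$ in absolute value.

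The feature second-moment matrices under $d^\star$ and $\nu$ are diagonal. The ratio of their entries is at most $3$ at $\bot$. At $(c,a)$ it equals $1/(4nZ\nu_c)\le3\Omega/(2Z)\le3$. Hence $\kappa\le3$.

The unconstrained least squares coordinate at $(c,a)$ is the $d_\nu^\pi$-weighted mean of $Q^\pi$ over the pairs with feature $\mathbf e_{c,a}$. Main states cannot be reached from $\nu$, so there are two contributions:

- The decoy pair has weight $(1-\gamma)\nu_c$ and value $(1+\alpha_c\pi(a|c))\,q_{c,a}(y)$.
- The test pairs have total weight $(1-\gamma)M_c\pi(a|c)$. Their weighted values sum to zero, because each has a mirror image of equal weight and opposite value.

The weighted mean is

$$
\frac{\nu_c\big(1+\alpha_c\pi(a|c)\big)\,q_{c,a}(y)}{\nu_c+M_c\,\pi(a|c)}=q_{c,a}(y).
$$

The coordinate at $\bot$ is $0$, and the resulting vector has norm at most $W$. By Lemma A.1, it reproduces $Q^\pi$ on the main states and on $\bot$, which together carry all of $d^\star$. ∎

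### A.3 Proof of Theorem 5.3

Let $y^{(t)}$ be the vector of mistake probabilities of $\pi^{(t)}$. At call $t$, the oracle returns $q(\hat y)$, with coordinate $0$ at $\bot$, where

$$
\hat y_k=y_k^{(t)}\quad(k\le t),\qquad\hat y_k=\tfrac12\quad(k>t).
$$

For $j\ge t+2$ we have $\hat y_{j+1}=\hat y_{j-1}$. By (9), the answer then depends on $b$ only through levels $1,\dots,t+1$. By induction, $\pi^{(t)}$ is a function of the algorithm's random seed and the correct actions at levels $1,\dots,t$.

Draw the $b_c$ independently and uniformly. For $t<k\le K$, the policy $\pi^{(t)}$ is independent of the $n$ signs at level $k$, so $\mathbb E(y_k^{(t)}-\frac12)^2\le1/(4n)$. Define

$$
\Xi=\sum_{t=0}^T\ \sum_{k=t+1}^K\big(y_k^{(t)}-\tfrac12\big)^2 .
$$

Then $\mathbb E\,\Xi\le K^2/(4n)$. Fix a value of $b$ for which this bound holds with the expectation taken over the seed alone.

Each $q_{c,a}$ is $6\sigma$-Lipschitz in the maximum norm of $y$. The minimizer in Lemma A.2 is unconstrained, so the excess risk at call $t$ equals

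$$
\|w^{(t)}-w_\star^{(t)}\|_{d^{(t)}}^2\le36\sigma^2\,\Xi\le H^2\,\Xi .
$$

Its expectation is at most $\zeta$ by the choice of $n$. With Lemma A.2, this verifies Assumption 3.1.

Since $K>T$, we have $\min_{t\le T}y_K^{(t)}\ge\frac12-\sqrt\Xi$. Also $\mathbb E\sqrt\Xi\le K/(2\sqrt n)\le\frac14$. Lemma A.1 gives

$$
\mathbb E\Big[\min_{t\le T}\big\{V^{\pi^\star}(\rho)-V^{(t)}(\rho)\big\}\Big]\ge\frac{H\sigma}{16Z}.
$$

Finally, replace $r$ by $(1+r)/2$. Every $Q$-value and every least squares coordinate is transformed by $x\mapsto(H+x)/2$. Apply the same map to the oracle's answers. It is a fixed bijection, so the argument above still covers every algorithm. The new coordinates lie in $[0,H]$, so the norm constraint holds. The transfer error remains zero, the excess risk does not increase, and the suboptimality is halved. The resulting lower bound is

$$
\frac{H\sigma}{32Z}=2^{-20}\,\frac{H^2}{H+T}.\qquad∎
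$$
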